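# Reward Learning Beyond Sublinear Corruption: A Sharp Threshold for Oblivious Perturbations and Spread Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) learns a reward from preference labels, some of which may be corrupted. Bukharin et al. (2024) model corruption by adding deterministic perturbations to $s$ of the $n$ Bradley–Terry logits. Their consistency guarantee for the estimator $R^3M$ requires $s=o(n)$. We determine how far this condition can be relaxed when the perturbations are *oblivious*, that is, fixed before the response pairs are sampled. Consider tabular problems with at most $n^{1-\kappa}$ state–action pairs, $K$ uniformly sampled actions per state, and bounded rewards that are spread out at resolution $1/K$. For perturbations of arbitrary size, we prove that the reward can be learned consistently if and only if
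$$\frac{s}{n-s}=o\big(\min\{K,\log n\}\big),$$
and we find the minimax error up to constants when $s\ge n^{1-\kappa/4}$. For perturbations bounded by a known constant, the condition becomes $s/n=o(K)$. Thus sublinearity is necessary for a fixed number of actions, while with many actions almost every label may be corrupted. In contrast, $R^3M$ is inconsistent when $s$ is proportional to $n$, for every deterministic choice of its penalty. Our upper bound extends to general reward classes of controlled metric entropy. We make no claim of computational efficiency.

## 1 Introduction

AI systems are commonly aligned with human preferences through a reward model fitted to pairwise comparisons. The annotators who supply these comparisons are imperfect. Some favor whichever response appears first, and some answer without reading. It is therefore important to know how much corrupted feedback reward learning can tolerate.

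Bukharin et al. [1] study this question in a Bradley–Terry model where each comparison has its own additive perturbation, and at most $s$ of the $n$ perturbations are nonzero. Their method, $R^3M$, fits the reward and the perturbations together under an $\ell_1$ penalty. For tabular rewards and bounded perturbations, they bound the squared error by $O((s+|\mathcal S||\mathcal A|)/n)$. This bound vanishes only if the number of outliers is sublinear.

There is a natural reason to expect this restriction. Perturbations make annotators look less decisive, and so does a smaller reward. If a constant fraction of labels is perturbed, the learner seems unable to tell these two explanations apart. We confirm this when the perturbations may depend on the pairs being compared.

We show that the answer is different when the perturbations are fixed before the pairs are drawn. A corrupted reward can then imitate a clean, smaller reward at only a limited number of reward gaps. To imitate a shrinkage by the factor $1-b$ at $m$ gaps, corruption odds $s/(n-s)$ of order $bm$ suffice, and we prove a matching converse. A reward with $K$ evenly spaced levels has about $K$ gaps, and $n$ labels can resolve about $\log n$ constraints. For bounded, spread-out tabular rewards, under the sampling and size conditions of Corollary 4.5, the minimax error is accordingly of order
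$$\min\Big\{1,\ \frac{s}{(n-s)\min\{K,\log n\}}\Big\}.$$
In particular, when $K\ge\log n$ and the perturbations are unrestricted in size, consistency is possible exactly when the number of clean labels is of larger order than $n/\log n$.

The lower bound is an explicit construction from a Blaschke product. The upper bound averages over the perturbations and selects the sparsest explanation that fits the data. It does not need a parametric reward model, and the estimator knows neither $s$ nor the behavior policy.

## 2 Related works

**Robust reward modeling.** Zhu et al. [2] analyze reward estimation from clean comparisons, and [1] extends their analysis to sparse perturbations. Agarwal et al. [3] and Mandal et al. [4] study stronger adversaries who see the data. Their guarantees do not give consistency at a fixed corruption fraction. Ferrara et al. [5] also place annotator biases in the logit, and use annotator identities to estimate them. Our learner has no such identities.

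**Oblivious outliers and mean shifts.** Linear regression remains consistent under oblivious outliers, even with a vanishing fraction of inliers [6, 7]. There the responses are real numbers, so the scale of the signal is directly visible. With binary labels, that scale must be inferred from the shape of the noise.

The closest results to ours concern the variance of a Gaussian sample with $s$ shifted means. Following Cai and Jin [8], Comminges et al. [9] and Kotekal and Gao [10] show that its minimax error is of order $s/(n\log(1+s/\sqrt n))$ for $\sqrt n<s<n/2$. The idea that sparsity identifies a noise scale at a logarithmic rate belongs to this line of work. These papers observe the noise directly and use its characteristic function. We observe it only through an unknown reward, on a bounded and possibly finite set of gaps. We also cover $s/n\to1$, where the threshold lies when $K$ grows.

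**Mixtures and unknown links.** Replacing incidental parameters by a mixing distribution is due to Kiefer and Wolfowitz [11]. Butler and Louis [12] study consistency of random effects models for binary data, and Ishwaran [13] shows that semiparametric mixtures can rule out parametric rates. Debreu [14] showed that a sufficiently rich system of choice probabilities determines utilities up to an affine map. Lemma 6.3 is a quantitative form of that principle for our links. Lemma A.1 is an instance of the Markov–Krein representation [15].

## 3 Reward learning under oblivious perturbations

### 3.1 Corruption model

We use the bandit setting of [1]. The queries $X_i=(x_i,a_{1,i},a_{2,i})$, $i=1,\dots,n$, are i.i.d., with $n\ge3$. Given the state $x_i\in\mathcal S$, the two actions are independent draws from a behavior policy $\pi_{\rm ref}(\cdot\mid x_i)$ on $\mathcal A$. The *gap* of a reward $r$ is $g_r(X)=r(x,a_1)-r(x,a_2)$. Given the queries, the labels $y_i\in\{0,1\}$ are independent, with
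$$\mathbb P(y_i=1\mid X_1,\dots,X_n)=\sigma\big(g_{r^*}(X_i)+\delta_i^*\big),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}$$
The vector $\delta^*\in\mathbb R^n$ is non-random and satisfies $\|\delta^*\|_0\le s$.

Let $\|\cdot\|$ denote the $L^2$ norm under the law of $X$. We measure error by $\|r-r'\|_\Sigma=\|g_r-g_{r'}\|$, the population version of the $\Sigma_0$-norm in [1]. An estimator is *consistent* if this error tends to zero in probability, uniformly over the admissible $(r^*,\delta^*)$.

**Remark 3.1.** The analysis in [1] treats the queries as fixed, so it also covers perturbations that depend on them. In (1) the queries are random and $\delta^*$ is not. Proposition 4.6 shows that our improvement needs this distinction.

### 3.2 Method

For a probability measure $\mu$ on $\mathbb R$, define
$$F_\mu(t)=\int\sigma(t+\delta)\,\mu(d\delta),\qquad \mathcal L(r,\mu)=\frac1n\sum_{i=1}^n\big(y_i-F_\mu(g_r(X_i))\big)^2 .$$
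Let $r$ range over a reward class $\mathcal R$, and $\mu$ over the symmetric probability measures. Our estimator is
$$(\hat r,\hat\mu)\in\operatorname*{argmax}_{r,\mu}\ \lfloor n\,\mu(\{0\})\rfloor\quad\text{subject to}\quad \mathcal L(r,\mu)\le\inf\mathcal L+C_0D/n. \tag{2}$$
Here $D$ measures the size of $\mathcal R$ (Assumption 4.1), and $C_0$ is the constant of Lemma 6.2. Among the models that fit the data, (2) selects one with the fewest outliers.

## 4 Theoretical analysis

We make two assumptions. The constants $B\ge1$ and $\Lambda\ge2$ are fixed, while $\mathcal R$, $D$, $K$ and $s$ may vary with $n$. We read $s/(n-s)$ as $\infty$ when $s=n$.

**Assumption 4.1.** The rewards in $\mathcal R$ take values in $[0,B]$, and $r^*\in\mathcal R$. For some $D\in[\log^2n,n]$, the class has a $(D/n)$-net in the supremum norm with at most $e^D$ elements.

**Assumption 4.2.** The reward $r^*$ is *$K$-spread* for some $K\in[1,\infty]$. That is, for every state $x$ and every interval $I$,
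$$\mathbb P_{a\sim\pi_{\rm ref}(\cdot\mid x)}\big(r^*(x,a)\in I\big)\le\Lambda\big(|I|+1/K\big).$$

Assumption 4.1 bounds each reward value, whereas [1] bounds their sum of squares. Assumption 4.2 limits near ties. It holds for $K$ equally likely actions with rewards $1/K,2/K,\dots,1$. It holds with $K=\infty$ when the reward has a density bounded by $\Lambda$ in each state.

Our lower bound applies to every bounded reward and every behavior policy.

**Theorem 4.3 (Lower bound).** *Let $r$ take values in $[0,B]$, and suppose $g_r$ takes at most $k$ positive values, where $1\le k\le\infty$. For $1\le s\le n$, set*
$$b=c\,\min\Big\{1,\ \frac{s}{(n-s)\min\{k,\log(e+s^2/n)\}}\Big\},$$
*where $c\in(0,1/4]$ is a suitable constant depending only on $B$. For every estimator $\hat r$, there are $r^*\in\{r,(1-b)r\}$ and $\delta^*\in\mathbb R^n$ with $\|\delta^*\|_0\le s$ such that*
$$\mathbb P\big(\|\hat r-r^*\|_\Sigma\ge \tfrac b2\|r\|_\Sigma\big)\ge\tfrac13 .$$

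**Theorem 4.4 (Upper bound).** *Suppose Assumptions 4.1 and 4.2 hold, and let $\ell=\min\{K,\log(e+s^2/(nD))\}$. Each of the following holds with probability at least $1-e^{-D}$.*

*(a) For perturbations of arbitrary size, the estimator (2) satisfies*
$$\|\hat r-r^*\|_\Sigma\lesssim\sqrt{\frac Dn}+\frac{s}{(n-s)\,\ell}.$$

*(b) If $\|\delta^*\|_\infty\le C$ and (2) is restricted to measures on $[-C,C]$, then*
$$\|\hat r-r^*\|_\Sigma\lesssim\sqrt{\frac Dn}+\frac sn\,e^{-c\ell}.$$

*The implied constants and $c>0$ depend only on $B$ and $\Lambda$, and in (b) also on $C$.*

In the tabular setting these bounds give sharp thresholds.

**Corollary 4.5.** *Fix $\kappa\in(0,1)$. Let $\mathcal R=[0,B]^{\mathcal S\times\mathcal A}$ with $|\mathcal A|=K\ge2$ and $|\mathcal S||\mathcal A|\le n^{1-\kappa}$. Let $\pi_{\rm ref}$ be uniform, and let $r^*$ range over the $K$-spread rewards in $\mathcal R$.*

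*(a) For perturbations of arbitrary size, a consistent estimator exists if and only if $s/(n-s)=o(\min\{K,\log n\})$. For large $n$ and $s\ge n^{1-\kappa/4}$, the smallest error that can be guaranteed with probability $3/4$ is of order*
$$\min\Big\{1,\ \frac{s}{(n-s)\min\{K,\log n\}}\Big\}. \tag{3}$$

*(b) Under the restriction $\|\delta^*\|_\infty\le C$, for a fixed known $C>0$, a consistent estimator exists if and only if $s/n=o(K)$.*

We also identify three cases in which sublinearity cannot be relaxed. Here $R^3M$ denotes any minimizer over $\mathcal R\times\mathbb R^n$ of
$$-\frac1n\sum_{i=1}^n\log\sigma\big((2y_i-1)g_r(X_i)+\delta_i\big)+\lambda_n\|\delta\|_1 .$$

**Proposition 4.6.** *In the setting of Corollary 4.5(b), suppose $s\ge\epsilon_0n$ for a fixed $\epsilon_0>0$.*

*(i) $R^3M$ is inconsistent for every deterministic sequence $\lambda_n>0$.*

*(ii) If $\delta_i^*$ may depend on $X_i$, no estimator is consistent.*

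*(iii) If $K$ is fixed, no estimator is consistent.*

The proofs are in Section 6 and the appendix.

**Remark 4.7.** Some condition like Assumption 4.2 is necessary. For a reward with only two values, Theorem 4.3 applies with $k=1$. It gives a relative error of order at least $s/n$, however many actions there are.

**Remark 4.8.** The threshold is not specific to tabular rewards. Take $K=\infty$ and any class with $D\le n^{1-\kappa}$, such as a Hölder ball in fixed dimension. Suppose the class contains a segment $\{\theta r:3/4\le\theta\le1\}$ of $\infty$-spread rewards. For perturbations of arbitrary size, the two theorems show that consistency over its $\infty$-spread members is possible exactly when $(n-s)\log n/n\to\infty$.

## 5 Discussions

**The role of scale.** The two rewards in Theorem 4.3 rank the actions identically, so the obstruction concerns the size of the reward. This matters in RLHF and direct preference optimization, where the target policy is proportional to $\pi_{\rm ref}e^{r/\beta}$. Shrinking $r$ has the same effect as increasing the KL coefficient $\beta$. The theorem gives no lower bound for learning only the best action.

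**What is not determined here.** We do not give an efficient algorithm for (2). For bounded perturbations we determine the consistency threshold but not the sharp rate. Finally, (3) is a worst case over spread rewards, attained by evenly spaced ones. A reward in general position has more distinct gaps and may tolerate more corruption.

## 6 Proof of Main Theorems

We state four lemmas and derive the theorems from them. The lemmas are proved in Appendix A.

### 6.1 The lower bound

The first lemma constructs perturbations that imitate a rescaling.

**Lemma 6.1.** *Let $0<b\le1/4$ and $t_1,\dots,t_m\ge0$. There is a probability measure $\mu$ on $\mathbb R$ with $\mu(\{0\})\ge1/(1+2bm)$ such that*
$$F_\mu(t)=\sigma\big((1-b)t+bJ(t)\big),$$
*where $J$ vanishes at $0,\pm t_1,\dots,\pm t_m$. If all $t_j$ are zero, then $|J(t)|\le B\tanh^{2m}(B/4)$ for $|t|\le B$.*

*Proof of Theorem 4.3.* Choose $C_2\ge1$ with $\tanh^{4C_2}(B/4)\le1/e$, and set
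$$c=\min\Big\{\frac1{64C_2},\frac1{3B}\Big\},\qquad m=\min\big\{k,\lceil C_2\log(e+s^2/n)\rceil\big\}.$$
If $m=k$, apply Lemma 6.1 with points that include all positive values of $g_r$. Otherwise apply it with all $t_j=0$.

Let $P_0$ be the law of the data under the reward $(1-b)r$ with no corruption. Let $P_1$ be the law under the reward $r$, with the $\delta_i$ drawn i.i.d. from $\mu$ independently of the queries.

If $m=k$, then $P_0=P_1$. Otherwise, recall that Bernoulli laws whose logits differ by $\Delta$ have KL divergence at most $\Delta^2/8$. Since $b\le2cs/n$,
$$\mathrm{KL}(P_0\|P_1)\le\frac{nb^2B^2}{8}\tanh^{4m}(B/4)\le\frac{c^2B^2}2 .$$
By Pinsker's inequality, $\mathrm{TV}(P_0,P_1)\le1/6$ in both cases.

Next we check sparsity, which is automatic if $s=n$. Let $\epsilon=s/n<1$. Since $2bm\le\epsilon/(16(1-\epsilon))$, each $\delta_i$ is nonzero with probability at most $p=\epsilon/(16-15\epsilon)$. Chebyshev's inequality for the $\mathrm{Binomial}(n,p)$ law gives
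$$\mathbb P(\|\delta\|_0>s)\le\frac{p(1-p)}{n(\epsilon-p)^2}=\frac{16}{225\,n\epsilon(1-\epsilon)}\le\frac{32}{225}<\frac16 .$$

Let $E$ be the event $\|\hat r-r\|_\Sigma<\frac b2\|r\|_\Sigma$. Suppose $E$ has probability above $2/3$ under $r$ for every $s$-sparse $\delta$, since otherwise we are done. Then $P_1(E)>1/2$, and so $P_0(E)>1/3$. On $E$, the distance from $\hat r$ to $(1-b)r$ exceeds $\frac b2\|r\|_\Sigma$. ∎

### 6.2 The upper bound

On the strip $|\operatorname{Im}z|\le\pi/2$ we have $|\sigma|\le1$, $|1-\sigma|\le1$ and $|\sigma''/\sigma'|=|\tanh(z/2)|\le1$. Averaging over $\mu$ gives three facts about $F=F_\mu$.

* **(F1)** On this strip, $|F|\le1$ and $|F-\sigma|\le2(1-\mu(\{0\}))$.
* **(F2)** We have $\mu(\{0\})/4\le F'(0)\le1/4$, and $e^{-|t|}\le F'(t)/F'(0)\le e^{|t|}$ for real $t$.
* **(F3)** For complex $|z|,|w|\le1/3$, we have $|F(z)-F(w)-F'(0)(z-w)|\le\frac12F'(0)|z-w|$.

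The last fact uses $|F'(z)/F'(0)-1|\le e^{1/3}-1<1/2$. If $\mu$ is symmetric, then $F-1/2$ is odd.

Let $\mu^*$ be the empirical distribution of the $2n$ numbers $\pm\delta_i^*$. The next lemma shows that the preference probabilities can be learned.

**Lemma 6.2.** *Under Assumption 4.1, there is $C_0=C_0(B)$ such that, with probability at least $1-e^{-D}$, all $r\in\mathcal R$ and all symmetric $\mu$ satisfy*
$$\mathcal L(r,\mu)-\mathcal L(r^*,\mu^*)\ge\tfrac12\|F_\mu(g_r)-F_{\mu^*}(g_{r^*})\|^2-C_0D/n .$$

In the remaining lemmas, $\mu_1,\mu_2$ are symmetric probability measures with $\mu_i(\{0\})\ge1-\epsilon$, and $F_i=F_{\mu_i}$. Two models with nearly equal preference probabilities must have links that agree up to a rescaling.

**Lemma 6.3.** *There are constants $\rho\in(0,1/10)$, $\bar\theta\ge1$ and $c_1,C_1>0$, depending only on $B$ and $\Lambda$, with $\rho\bar\theta<1$ and the following property. Let $r_1,r_2$ take values in $[0,B]$ and have gaps $g_1,g_2$, with $r_1$ being $K$-spread. Suppose $F_2'(0)\ge\gamma>0$ and, for an integer $1\le m\le c_1K$,*
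$$\|F_1(g_1)-F_2(g_2)\|\le\gamma\epsilon e^{-C_1m}.$$
*Then $\theta=F_1'(0)/F_2'(0)$ satisfies $\theta\le\bar\theta$ and $|\theta-1|\lesssim\epsilon$. Moreover,*
$$|F_1(z)-F_2(\theta z)|\lesssim\epsilon e^{-m}\qquad\text{for all complex }|z|\le\rho .$$

The last lemma is the converse of Lemma 6.1. It shows that sparsity forces the rescaling to be close to one.

**Lemma 6.4.** *Let $0<\theta\le1$, and suppose $|F_1(z)-F_2(\theta z)|\le\zeta$ for all complex $|z|\le\rho$. There is $A=A(\rho)\ge e$ such that, for every integer $d\ge1$,*
$$1-\theta\le\frac2d\Big(\frac{\epsilon}{1-\epsilon}+A^d\zeta\Big).$$
*If $\mu_1$ is supported on $[-C,C]$, then also $1-\theta\le(2d+1)\big(\epsilon\tanh^{2d}(C/2)+A^d\zeta\big)$.*

*Proof of Theorem 4.4.* Work on the event of Lemma 6.2. Write $(r_1,\mu_1)=(r^*,\mu^*)$, $(r_2,\mu_2)=(\hat r,\hat\mu)$ and $\epsilon=s/n$. The true model is feasible in (2), so $\mu_2(\{0\})\ge1-\epsilon$. Feasibility of the estimate gives
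$$\|F_1(g_1)-F_2(g_2)\|\le\eta:=2\sqrt{C_0D/n}.$$
We may replace $\ell$ by $\min\{K,\log(e+\epsilon/\eta)\}$, which has the same order.

In case (a), assume $\epsilon/(1-\epsilon)\le\ell$, since otherwise the bound is trivial, and set $\gamma=(1-\epsilon)/4$. In case (b), set $\gamma=\sigma'(C)$. In both cases $F_2'(0)\ge\gamma$ and $1/\gamma\lesssim\ell$.

Let $\ell_0$ be a large constant. If $\ell\le\ell_0$, then (F1) and (F2) give
$$\|g_1-g_2\|\lesssim\gamma^{-1}\|F_2(g_1)-F_2(g_2)\|\lesssim\eta+\epsilon,$$
which proves both claims.

Now let $\ell>\ell_0$. Then $\eta\le2\epsilon e^{-\ell}\le\gamma\epsilon e^{-\ell/2}$, so Lemma 6.3 applies with $m=\lfloor\min\{c_1,1/(2C_1)\}\,\ell\rfloor$. Apply Lemma 6.4 to $(F_1,F_2,\theta)$ if $\theta\le1$, and to $(F_2,F_1,1/\theta)$ otherwise. In either case take $\zeta\lesssim\epsilon e^{-m}$ and $d=\lfloor m/(2\log A)\rfloor\asymp\ell$. Since $\theta\le\bar\theta$, we obtain
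$$|\theta-1|\lesssim\frac{\epsilon}{(1-\epsilon)\ell}\ \text{ in case (a)},\qquad|\theta-1|\lesssim\epsilon e^{-c\ell}\ \text{ in case (b)}. \tag{4}$$

It remains to compare $g_2$ with $\theta g_1$. We use the two-constants theorem [16, §4.3]: if a holomorphic function is bounded by $M$ on a domain and by $Me^{-m}$ on a closed disc inside it, then it is bounded by $Me^{-c'm}$ on any compact subset, where $c'>0$ depends only on the three sets.

By (F1) and $|\theta-1|\lesssim\epsilon$, the function $F_1(z)-F_2(\theta z)$ is $O(\epsilon)$ on the rectangle $|\operatorname{Re}z|<B+1$, $|\operatorname{Im}z|<1/\bar\theta$. It is $O(\epsilon e^{-m})$ on $|z|\le\rho$, and hence $O(\epsilon e^{-c'm})$ on $[-B,B]$. By (F2),
$$\|g_2-\theta g_1\|\lesssim\gamma^{-1}\|F_2(g_2)-F_2(\theta g_1)\|\lesssim\ell\,(\eta+\epsilon e^{-c'm})\lesssim\epsilon e^{-c''\ell}.$$
Together with (4) and $\|g_1\|\le B$, this proves the theorem. ∎

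### 6.3 The thresholds

*Proof of Corollary 4.5.* Assumption 4.1 holds with $D=|\mathcal S||\mathcal A|\log(2Bn)+\log^2n$, which is at most $n^{1-2\kappa/3}$ for large $n$. If $s<n^{1-\kappa/4}$, both bounds of Theorem 4.4 tend to zero. Otherwise $s^2/(nD)\ge n^{\kappa/6}$. Then $\ell\asymp\min\{K,\log n\}$, and $\sqrt{D/n}$ is of smaller order than (3). As the error never exceeds $2B$, this proves the upper bound in (a). In (b), the error is $O(s/(nK))+o(1)$.

For the lower bound in (a), take $r(x,j)=j/K$ for $j=1,\dots,K$. Its multiples $\theta r$ with $3/4\le\theta\le1$ are $K$-spread. Its gap has $K-1$ positive values, and $\|r\|_\Sigma^2=(1-K^{-2})/6\ge1/8$. Theorem 4.3 therefore gives a lower bound of order (3) for every $s\ge1$.

Finally, suppose $s/(nK)$ does not tend to zero. Along a subsequence, $K$ is constant and $s/n$ is bounded below, so Proposition 4.6(iii) completes (b). ∎

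## A Proofs of the lemmas

Let $\Omega=\{|\operatorname{Im}z|<\pi\}$ and $\Omega_+=\{0<\operatorname{Im}z<\pi\}$. The sigmoid maps $\Omega_+$ onto the upper half-plane.

### A.1 Proof of Lemma 6.1

Let $w_j=\tanh(t_j/4)$, and define
$$W(w)=w\prod_{j=1}^m\frac{w_j^2-w^2}{1-w_j^2w^2},\qquad J(z)=4\operatorname{artanh}W\big(\tanh(z/4)\big),\qquad L(z)=(1-b)z+bJ(z).$$
The map $\tanh(z/4)$ sends $\Omega$ conformally onto the unit disc, and $W$ is a Blaschke product. So $J$ maps $\Omega$ into itself, is real on $\mathbb R$, and vanishes at $0$ and each $\pm t_j$. Since $|W(w)|\le|w|$, we have $|J(t)|\le|t|$ on $\mathbb R$. If all $t_j=0$, then $|W(w)|=|w|^{2m+1}$, and convexity of $\operatorname{artanh}$ on $[0,1)$ gives the stated bound on $J$.

The harmonic function $\operatorname{Im}J$ vanishes on $\mathbb R$ and is bounded by $\pi$ in absolute value. The maximum principle gives $|\operatorname{Im}J(z)|\le\operatorname{Im}z$ on $\Omega_+$. Hence $L$ maps $\Omega_+$ into itself. Also $L(t)\to\pm\infty$ as $t\to\pm\infty$.

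Consequently $G(w)=\sigma(L(\log w))$ is holomorphic off $(-\infty,0]$, preserves the upper half-plane, and is positive on $(0,\infty)$ with a finite limit at $0$. By [17, Theorem 6.2], every such function has the form
$$G(w)=\alpha_0+\alpha_1w+\int_{(0,\infty)}\frac{w}{w+u}\,\nu(du),\qquad\alpha_0,\alpha_1\ge0,\quad\nu\ge0 .$$
The limits $G(0+)=0$ and $G(+\infty)=1$ force $\alpha_0=\alpha_1=0$ and make $\nu$ a probability measure. Let $\mu$ be its image under $u\mapsto-\log u$. Then $F_\mu=\sigma\circ L$.

It remains to compute the atom. We have $\tanh(i\pi/4)=i$ and $W(i)=i$. So $J$ extends holomorphically near $i\pi$, with $J(i\pi)=i\pi$ and
$$J'(i\pi)=W'(i)=1+2\sum_{j=1}^m\frac{1-w_j^2}{1+w_j^2}\in[1,1+2m].$$
Let $w=-1+iy$ with $y\downarrow0$. By dominated convergence, $(w+1)G(w)/w\to\nu(\{1\})=\mu(\{0\})$. Expanding $L$ at $i\pi$ shows that the same limit equals $1/L'(i\pi)$. This is at least $1/(1+2bm)$. ∎

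### A.2 Proof of Lemma 6.2

Write $f=F_\mu(g_r)$, $f^*=F_{\mu^*}(g_{r^*})$ and $\bar f=\frac1n\sum_i\sigma(g_{r^*}+\delta_i^*)$. Swapping the two actions preserves the law of $X$. It changes the sign of $f-f^*$ and leaves $\bar f-f^*$ unchanged, so these functions are orthogonal.

Therefore the independent variables $Z_i=(y_i-f(X_i))^2-(y_i-f^*(X_i))^2$ satisfy
$$\frac1n\sum_i\mathbb EZ_i=\|f-f^*\|^2,\qquad|Z_i|\le1,\qquad\mathbb EZ_i^2\le4\|f-f^*\|^2 .$$
By Bernstein's inequality, $\frac1n\sum_iZ_i\ge\frac12\|f-f^*\|^2-O(u/n)$ with probability at least $1-e^{-u}$.

By (F1), the Chebyshev coefficients of $F_\mu$ on $[-B,B]$ decay geometrically, uniformly in $\mu$. Keeping $O(\log n)$ coefficients and rounding them to multiples of $n^{-2}$ gives an $O(1/n)$-net of the links with $e^{O(\log^2n)}$ elements. Each link is $\frac14$-Lipschitz. So the class of functions $f$ contains an $O(D/n)$-net with $e^{O(D)}$ elements.

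Take a union bound over this net, with $u$ a large multiple of $D$. Passing from the net to an arbitrary $f$ changes each side of the inequality by $O(D/n)$. ∎

### A.3 Proof of Lemma 6.3

Let $\eta=\gamma\epsilon e^{-C_1m}$ and $M=\lceil24B\Lambda\rceil$. We will take $c_1=\rho/M$, so in particular $K\ge4\Lambda$.

**Step 1: comparing the links.** By the spread assumption, $|g_1|>1/(8\Lambda)$ with probability at least $1/2$. Thus $\|g_1\|\gtrsim1$. By (F2) and $\eta\le F_2'(0)$,
$$F_1'(0)\lesssim\|F_1(g_1)-\tfrac12\|\le\eta+\|F_2(g_2)-\tfrac12\|\lesssim F_2'(0).$$
Hence $\theta\le\bar\theta$ for a constant $\bar\theta=\bar\theta(B,\Lambda)\ge1$. Set
$$\rho_1=\frac1{10\bar\theta},\qquad\rho=\frac{\rho_1}{e(4eM)^2},\qquad C_1=2+2\log(4eM).$$

By (F3) and Rouché's theorem, $F_2$ is injective on $|z|<1/3$, and its image contains the open disc of radius $F_2'(0)/6$ around $1/2$. For $|z|\le\rho_1$, (F3) gives $|F_1(z)-\frac12|\le0.15F_2'(0)$. So $\varphi=F_2^{-1}\circ F_1$ is holomorphic on $|z|\le\rho_1$. It is odd, real on the real axis and bounded by $1/3$, with $\varphi'(0)=\theta$.

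On this disc $|\varphi(z)-z|\le64\epsilon$. This is trivial if $\epsilon>1/2$. Otherwise $F_2'(0)\ge1/8$, and the claim follows from (F3) and $|F_2(\varphi(z))-F_2(z)|=|F_1(z)-F_2(z)|\le4\epsilon$. Write $\varphi(z)=\theta z+\sum_{j\ge3}p_jz^j$. Cauchy's estimates give
$$|\theta-1|\le64\epsilon/\rho_1,\qquad|p_j|\le64\epsilon\rho_1^{-j}. \tag{5}$$

**Step 2: choosing actions.** Fix a state $x$ at which the conditional $L^2$ norm of $F_1(g_1)-F_2(g_2)$ is at most $\eta$. Under the law of $r_1(x,a)$, some half-open interval of length $\rho$ has mass at least $\rho/(2B)$. Divide it into $Mm$ cells of length $h=\rho/(Mm)\ge1/K$. Each cell has mass at most $2\Lambda h$.

Call a cell *heavy* if its mass is at least $h/(4B)$. The heavy cells have total mass at least $\rho/(4B)$, so there are at least $Mm/(8B\Lambda)\ge2m+1$ of them. Taking every second one gives $m+1$ heavy cells, indexed in increasing order, with consecutive cells at least $h$ apart.

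Draw $a_0,\dots,a_m$ independently from $\pi_{\rm ref}(\cdot\mid x)$, conditioned on these cells. Consider the sum of $(F_1(g_1)-F_2(g_2))^2$ over the queries $(x,a_j,a_k)$ with $j\ne k$. Its expectation is at most $(4B\eta/h)^2$. Fix actions for which the sum is at most this value, and put
$$u_j=r_1(x,a_j)-r_1(x,a_0),\qquad v_j=r_2(x,a_j)-r_2(x,a_0).$$
Then $u_j\in[0,\rho]$ and $|u_j-u_k|\ge|j-k|h$. By (F2), for all $j,k$,
$$|\varphi(u_j-u_k)-(v_j-v_k)|\lesssim m\eta/\gamma. \tag{6}$$

**Step 3: $\varphi$ is nearly linear.** Let $P$ be the Taylor polynomial of $\varphi$ of degree $m$. By (5), $|\varphi-P|\lesssim\epsilon(\rho/\rho_1)^m$ on $|z|\le\rho$. Define
$$\Psi(z,w)=P(z-w)-P(z)+P(w).$$
Apply (6) to the index pairs $(j,k)$, $(j,0)$ and $(k,0)$. The $v$'s cancel, and so
$$|\Psi(u_j,u_k)|\lesssim m\eta/\gamma+\epsilon(\rho/\rho_1)^m .$$

On $|z|\le\rho$, the absolute values of the Lagrange basis polynomials for $u_0,\dots,u_m$ sum to at most
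$$\sum_{j=0}^m\frac{(2\rho/h)^m}{j!\,(m-j)!}=\frac{(4Mm)^m}{m!}\le(4eM)^m .$$
The polynomial $\Psi$ has degree at most $m$ in each variable. Interpolating in both variables gives, for $|z|,|w|\le\rho$,
$$|\Psi(z,w)|\lesssim(4eM)^{2m}\big(m\eta/\gamma+\epsilon(\rho/\rho_1)^m\big)\lesssim\epsilon e^{-m},$$
by the choice of $\rho$ and $C_1$.

Finally, $\Psi(z,-z)=\sum_{3\le j\le m}(2^j-2)p_jz^j$. Cauchy's estimates give $|p_j|\rho^j\lesssim2^{-j}\epsilon e^{-m}$ for $3\le j\le m$. Summing these terms and adding the Taylor remainder yields $|\varphi(z)-\theta z|\lesssim\epsilon e^{-m}$ on $|z|\le\rho$. By (F3), the same bound holds for $F_1(z)-F_2(\theta z)=F_2(\varphi(z))-F_2(\theta z)$. ∎

### A.4 Proof of Lemma 6.4

We first give a representation in which both rescaling and sparsity become linear constraints.

**Lemma A.1.** *Let $\mu$ be symmetric with $\mu(\{0\})\ge1-\epsilon$, and let $0<\theta\le1$. The function $L=\log(F_\mu/(1-F_\mu))$ is holomorphic on $\Omega$. There is a measurable $\beta:(0,1)\to[1-\theta,1]$ such that*
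$$z-L(\theta z)=2\tau\int_0^1\frac{\beta(\xi)}{1-\tau^2\xi^2}\,d\xi,\qquad\tau=\tanh(z/2),\quad z\in\Omega. \tag{7}$$
*For $\theta=1$, we have $\int_0^1\beta\le\epsilon$ and $\int_0^1\beta(\xi)\xi^{-2}d\xi\le\epsilon/(1-\epsilon)$. If in addition $\mu$ is supported on $[-C,C]$, then $\beta=0$ almost everywhere on $(\tanh(C/2),1)$.*

*Proof.* For $0<y<\pi$, the set $\{w:0<\arg\frac w{1-w}\le y\}$ is the intersection of a closed disc with the open upper half-plane. If $\operatorname{Im}z=y$, this convex set contains every $\sigma(z+\delta)$, and hence their average. So $L$ is holomorphic and odd on $\Omega$, with $0<\operatorname{Im}L(z)\le\operatorname{Im}z$ on $\Omega_+$. It follows that $H(z)=z-L(\theta z)$ satisfies
$$(1-\theta)\operatorname{Im}z\le\operatorname{Im}H(z)\le\operatorname{Im}z\qquad\text{on }\Omega_+ .$$

The variable $\tau$ maps $\Omega_+$ onto the upper half-plane. The real axis corresponds to $(-1,1)$, and the line $\operatorname{Im}z=\pi$ to the real $\tau$ with $|\tau|>1$, together with $\infty$. As a bounded harmonic function of $\tau$, $\operatorname{Im}H$ is the Poisson integral of its boundary values, which we denote by $\pi\omega(u)$. The function $\omega$ is even, vanishes on $(-1,1)$, and lies in $[1-\theta,1]$ elsewhere. Since $H(0)=0$,
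$$H=\int_1^\infty\frac{2\tau}{u^2-\tau^2}\,\omega(u)\,du .$$
Setting $\beta(\xi)=\omega(1/\xi)$ gives (7).

Now let $\theta=1$. Differentiating (7) at zero gives $\int\beta=1-4F_\mu'(0)\le\epsilon$. With $q_\delta=\tanh(\delta/2)$, the symmetry of $\mu$ gives
$$\tanh(L/2)=2F_\mu-1=\tau\int\frac{1-q_\delta^2}{1-\tau^2q_\delta^2}\,\mu(d\delta).$$
At $\tau=iv$ with $v>0$, the last integral lies in $[1-\epsilon,1]$. So for $\epsilon<1$, (7) implies
$$\int_0^1\frac{v^2\beta(\xi)}{1+v^2\xi^2}\,d\xi\le v\big(\arctan v-\arctan((1-\epsilon)v)\big)\le v\int_{(1-\epsilon)v}^v\frac{du}{u^2}=\frac\epsilon{1-\epsilon}.$$
Let $v\to\infty$ and use monotone convergence.

Finally, suppose $\mu$ is supported on $[-C,C]$. At $z=t+i\pi$ with $t>C$, the value $F_\mu(z)$ is real and exceeds $1$. Hence the boundary value of $\operatorname{Im}L$ there is $\pi$, and that of $\operatorname{Im}H$ is $0$. This point corresponds to $\xi=\tanh(t/2)$. ∎

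We now prove Lemma 6.4. Let $\beta_1$ represent $(\mu_1,1)$ and let $\beta_2$ represent $(\mu_2,\theta)$, with logits $L_1$ and $L_2$. On $|z|\le\rho$, (F3) places $F_1(z)$ and $F_2(\theta z)$ within $1/8$ of $1/2$. Hence $|L_1(z)-L_2(\theta z)|\lesssim\zeta$ there, and in particular on $|\tau|\le\rho/4$. Expanding (7) in powers of $\tau$ and using Cauchy's estimates gives
$$\Big|\int_0^1(\beta_1-\beta_2)\,\xi^{2j}\,d\xi\Big|\lesssim\zeta\,(4/\rho)^{2j+1},\qquad j\ge0. \tag{8}$$

Let $N=2d+1$ and $Q(\xi)=T_N(\xi)^2/\xi^2$, where $T_N$ is the Chebyshev polynomial. Then $Q$ is an even polynomial of degree $4d$, and the absolute values of its coefficients sum to at most $9^N$. On $(0,1]$ we have $0\le Q\le\xi^{-2}$. The identity $Q(\sin t)=\sin^2(Nt)/\sin^2t$ gives $Q\ge(2N/\pi)^2$ on $[0,1/N]$, so $\int_0^1Q\ge d/2$. By Lemma A.1 and (8), for a large enough $A=A(\rho)$,
$$(1-\theta)\frac d2\le\int_0^1Q\beta_2\le\int_0^1Q\beta_1+A^d\zeta\le\frac{\epsilon}{1-\epsilon}+A^d\zeta .$$

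If $\mu_1$ is supported on $[-C,C]$, use $\xi^{2d}$ in place of $Q$:
$$\frac{1-\theta}{2d+1}\le\int_0^1\xi^{2d}\beta_1+A^d\zeta\le\epsilon\tanh^{2d}(C/2)+A^d\zeta .\qquad∎$$

## B Proof of Proposition 4.6

**Part (i).** Minimize the $R^3M$ objective over $\delta$. Up to a positive factor and an additive constant, what remains is $\frac1n\sum_i\Phi((2y_i-1)g_r(X_i))$, where
$$\Phi(t)=-\int_0^t\psi,\qquad\psi(t)=\frac{\min\{\sigma(-t),n\lambda_n\}}{\min\{1/2,n\lambda_n\}} .$$
We have $\psi(0)=1$, and $\log\psi$ is $1$-Lipschitz. So on $[-B,B]$, the functions $\Phi$ and $\psi$ are bounded and Lipschitz, and $\psi$ is bounded below, uniformly in $\lambda_n$. Let $\mathcal F(r)$ be the expectation of this objective.

Take $r^*(x,j)=3j/(4K)$, and write $g=g_{r^*}$. Compare two perturbations: $\delta^*=0$, and the vector with $s$ entries equal to $C$ and the rest zero. Since the law of $g$ is symmetric, the two values of $\frac{d}{d\theta}\mathcal F(\theta r^*)|_{\theta=1}$ differ by
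$$\frac sn\,\mathbb E\Big[g\,\big(\psi(g)+\psi(-g)\big)\Big(\sigma(g)-\frac{\sigma(g+C)+\sigma(g-C)}2\Big)\Big].$$
With $\tau=\tanh(g/2)$ and $q=\tanh(C/2)$, the last factor equals $\tau q^2(1-\tau^2)/(2(1-\tau^2q^2))$. The displayed difference is therefore at least a constant multiple of $\epsilon_0\|g\|^2$, and $\|g\|^2\ge9/128$.

So for one of the two perturbations, the derivative is bounded away from zero. The multiples $\theta r^*$ with $0\le\theta\le4/3$ belong to $\mathcal R$, and the derivative is Lipschitz in $\theta$. Hence $\inf_{\mathcal R}\mathcal F\le\mathcal F(r^*)-c$ for a constant $c>0$.

Since $D=o(n)$, Hoeffding's inequality on a net shows that the empirical objective is uniformly within $o(1)$ of $\mathcal F$, with probability tending to one. On this event $\mathcal F(\hat r)\le\mathcal F(r^*)-c/2$ for large $n$. As $\mathcal F$ is Lipschitz in $\|\cdot\|_\Sigma$, the error stays bounded away from zero.

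For the other parts, let $r(x,j)=j/K$ and $p=\epsilon_0/2$. If each label is perturbed independently with probability $p$, the budget $s$ is respected with probability tending to one. It therefore suffices to make the data laws under $r$ and $(1-b)r$ equal for some fixed $b\in(0,1/4]$.

**Part (ii).** Define $h$ on $[-1,1]$ by
$$\sigma(t+h(t))=\sigma(t)+\frac{\sigma((1-b)t)-\sigma(t)}p .$$
For a small fixed $b$, this is well defined and $|h|\le C$. Under $r$, perturb each label with probability $p$, by the amount $h(g_r(X_i))$. The data then have the uncorrupted law of $(1-b)r$.

**Part (iii).** Let $T$ be the finite set of values of $g_r$. Let $\mu_0$ place mass $1-p$ at zero and spread mass $p$ uniformly on $[-C,C]$. The functions $\delta\mapsto\sigma(t+\delta)$, $t\in T$, have distinct poles. Together with the constant function, they are therefore linearly independent on $[-C,C]$. So there are bounded functions $h_t$ on $[-C,C]$ with
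$$\int h_t=0,\qquad\int h_t(\delta)\,\sigma(t'+\delta)\,d\delta=\mathbf 1\{t=t'\}\qquad(t,t'\in T).$$
For a small fixed $b$,
$$\mu_1=\mu_0+\sum_{t\in T}\big(F_{\mu_0}((1-b)t)-F_{\mu_0}(t)\big)\,h_t(\delta)\,d\delta$$
is a probability measure on $[-C,C]$ with mass $1-p$ at zero. It satisfies $F_{\mu_1}(t)=F_{\mu_0}((1-b)t)$ on $T$. Thus $r$ with i.i.d. perturbations from $\mu_1$ gives the same data law as $(1-b)r$ with i.i.d. perturbations from $\mu_0$. ∎
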